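# Hellinger Distance and Posterior Tails: A Sharp Efficiency Threshold for Minimum Probability Estimates with Random Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the centre of the most probable Hellinger ball is an efficient estimator under a random histogram prior. Wu and Hooker (2013) proposed to estimate $\theta$ by minimizing the posterior probability that a non-parametric density lies at squared Hellinger distance more than $\epsilon_n$ from $f_\theta$, and proved consistency. We consider regular families of smooth positive densities on $[0,1]$. The histogram has a non-random number $k$ of bins in that interval, with $n^{1/4}\ll k\ll n^{1/2}/\log^2 n$, and $\epsilon_n\gg k/n+k^{-2}$.

Suppose that the prior is confined to $[0,1]$ and $\epsilon_n\to0$. If the true density has a unique minimum and the score satisfies a non-degeneracy condition, the estimator is efficient if and only if $\epsilon_n=o(n^{-1/2})$. Above this threshold it is not root-$n$ consistent, and we find its exact leading error. If instead the Dirichlet parameter has a fixed positive mass outside $[0,1]$, the threshold disappears. When that mass is one, the estimator agrees with a binned maximum likelihood estimator up to an error smaller than every power of $n$. For shrinking radii and misspecified densities bounded away from zero and infinity, both priors lead to the Kullback–Leibler projection, which can differ from the Hellinger projection.

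## 1 Introduction

This paper examines how far the theory of a Bayesian minimum distance estimator can be taken. Minimum Hellinger distance methods are of interest because they can resist outliers without losing first-order efficiency. When they are built on a posterior distribution for the density, one would like to know which features of the prior preserve these properties. For the estimator studied here, efficiency turns out to depend on whether the prior allows mass in a region where no observation can fall.

We observe i.i.d. data $\mathbb X_n=(X_1,\dots,X_n)$ from a member $f_{\theta_0}$ of a parametric family. We call $\hat\theta$ efficient if $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $N(0,I^{-1})$, where $I$ is the Fisher information at $\theta_0$. Write $D_H(g,\theta)=\int(g^{1/2}-f_\theta^{1/2})^2$.

Beran (1977) showed that minimizing $D_H$ at a kernel density estimate gives an efficient and robust estimator, and Hooker and Vidyashankar (2014) used this distance in place of a log likelihood. Wu and Hooker (2013) replaced the kernel estimate by a non-parametric posterior $\Pi(\cdot\mid\mathbb X_n)$ in three ways. Their estimator $\hat\theta_1$ minimizes the distance to the posterior mean density, and $\hat\theta_2$ minimizes the posterior mean of the distance. The third is the *minimum probability estimator*
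$$
\hat\theta_3=\operatorname*{argmin}_{\theta}F(\theta),\qquad F(\theta)=\Pi\{g:D_H(g,\theta)>\epsilon_n\mid\mathbb X_n\}.\tag{1}
$$
They studied the efficiency of the first two estimators and proved only consistency for the third.

The estimator (1) is a parametric version of the one in Theorem 2.5 of Ghosal, Ghosh and van der Vaart (2000), whose argument gives the rate $\sqrt{\epsilon_n}$. We know of no sharper result for it. For random histograms, Castillo and Rousseau (2015) proved Bernstein–von Mises theorems for smooth functionals, and Wu and Hooker (2018) treated $\hat\theta_1$ and the posterior of the Hellinger projection. Such theorems do not describe $\hat\theta_3$, because (1) compares probabilities that tend to zero.

We work with smooth positive densities on $[0,1]$, and with a non-random bin width $1/k$ and radii in the ranges given in Section 2. Suppose first that the prior is confined to $[0,1]$ and that $f_{\theta_0}$ has a unique minimum point $x_*$. We show that $\hat\theta_3$ is efficient when $\epsilon_n=o(n^{-1/2})$, while for $n^{-1/2}\ll\epsilon_n\ll1$,
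$$
\hat\theta_3-\theta_0=\frac{\epsilon_n}{1+\sqrt{k\epsilon_n/f_{\theta_0}(x_*)}}\left[I^{-1}\nabla_\theta\log f_{\theta_0}(x_*)+o_p(1)\right].
$$
The reason is that a posterior draw most easily leaves the ball by placing a spike in a bin where the density is lowest. If the prior also has mass outside $[0,1]$, the spike can go there, where it does not interact with $\theta$. An exact identity then shows that $F$ is locally almost proportional to the reciprocal of a binned likelihood, and efficiency holds even for radii that do not shrink.

Several earlier ideas are close to those used here.

- Our identity is a square-root relative of that of Cifarelli and Regazzini (1990) for Dirichlet means.
- Large deviation principles for Dirichlet posteriors are given by Ganesh and O'Connell (2000) and Feng (2025). They describe log probabilities up to $o(n)$, which is too coarse to locate $\hat\theta_3$ at the scales above.
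- Berend, Harremoës and Kontorovich (2014) minimize Kullback–Leibler divergence outside an $L_1$ ball, a counterpart of the variational problem in Section 4.
- That a large deviation can condense in one coordinate is known in other settings; see Nagaev (1969) and Chatterjee (2017).

Section 2 gives the assumptions and some preliminary results. Sections 3 and 4 treat the two kinds of prior, and Section 5 considers robustness. Two lemmas are deferred to the appendix.

## 2 One-step Methods with Random Histograms

We make the following assumptions on the model.

- **(M1)** $\Theta\subset\mathbb R^p$ is compact and convex. Each $f_\theta$ is a density that vanishes outside $[0,1]$. On $\Theta\times[0,1]$, $f_\theta(x)$ is positive and three times continuously differentiable.
- **(M2)** $\theta_0$ is interior to $\Theta$, $f_\theta\ne f_{\theta_0}$ for $\theta\neq\theta_0$, and $I$ is nonsingular.

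Partition $\mathbb R$ into bins $A_j=((j-1)/k,j/k]$, $j\in\mathbb Z$. Under the prior, $g$ is constant on each bin and the bin masses follow a Dirichlet process on $\mathbb Z$. This is the random histogram of Wu and Hooker (2013) with a non-random bin width. Let $\alpha_1,\dots,\alpha_k$ be the Dirichlet parameters of the bins in $[0,1]$, and let $\gamma$ be the total parameter of all other bins. We write $\epsilon=\epsilon_n$ and $k=k_n$.

- **(P1)** The $\alpha_j$ are positive and uniformly bounded, and $\gamma\ge0$ does not depend on $n$.
- **(P2)** $k/n^{1/4}\to\infty$ and $k(\log n)^2/n^{1/2}\to0$.
- **(P3)** $0<\epsilon<2$ and $\epsilon/(k/n+k^{-2})\to\infty$.

These five conditions are in force until the end of Section 4. Since $k/n+k^{-2}=o(n^{-1/2})$, (P3) allows $\epsilon$ on both sides of $n^{-1/2}$. The letter $K$ denotes a positive constant that may change from line to line, and $|\cdot|$ is the Euclidean norm.

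Let $N_j$ be the number of observations in $A_j$. With sums running over $1\le j\le k$, put
$$
a_j=N_j+\alpha_j,\qquad m=\sum a_j,\qquad b_j(\theta)=\sqrt k\int_{A_j}f_\theta^{1/2},\qquad \rho=1-\epsilon/2 .
$$
Let $G_1,\dots,G_k$ be the masses of $g$ on $A_1,\dots,A_k$, and let $G_0$ be its mass outside $[0,1]$. Their posterior law is $\mathrm{Dir}(\gamma,a_1,\dots,a_k)$, with $G_0=0$ if $\gamma=0$. Since $D_H(g,\theta)=2-2\sum b_j(\theta)\sqrt{G_j}$,
$$
F(\theta)=\Pi\Big\{\sum b_j(\theta)\sqrt{G_j}<\rho\ \Big|\ \mathbb X_n\Big\}.\tag{2}
$$
This function is lower semicontinuous, and $\hat\theta_3$ denotes any measurable minimizer.

We compare $\hat\theta_3$ with a maximizer $\tilde\theta$ of the binned log likelihood $\ell_n(\theta)=\sum a_j\log b_j(\theta)^2$. Write
$$
S_j(\theta)=\nabla\log b_j(\theta)^2,\qquad S(x)=\nabla_\theta\log f_{\theta_0}(x),\qquad P_j(\theta)=\int_{A_j}f_\theta,\qquad Y_j=\frac{N_j-nP_j(\theta_0)}{\sqrt{nP_j(\theta_0)}}.
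$$
Both of our main theorems involve the quantity
$$
B=B_n=\frac{\epsilon}{1+\sqrt{k\epsilon/f_*}},\qquad f_*=\min_{0\le x\le1}f_{\theta_0}(x).
$$
Note that $B\ge\min(\epsilon,1/k)/K$, so $nB/k\to\infty$.

**Lemma 1.** *Let $\pi$ be a random probability vector with $\max_j|\pi_j-N_j/n|=O_p(1/n)$.*

*(i) Uniformly in $\theta$, $j$ and $x\in A_j$, the function $\log(kb_j^2)$ and its first two $\theta$-derivatives are within $O(1/k)$ of those of $\log f_\theta(x)$. Also*
$$
P_j-b_j^2=O(k^{-3}),\qquad 0\le1-|b|^2=O(k^{-2}),\qquad\nabla|b|^2=O(k^{-2}).
$$
*For large $n$, $D_H(f_\theta,\theta_0)\asymp|b(\theta)-b(\theta_0)|^2\asymp|\theta-\theta_0|^2$ on $\Theta$.*

*(ii) We have $\max|Y_j|=O_p(\sqrt{\log n})$, and $k^{-1}\sum\phi(j/k)Y_j^2\to\int_0^1\phi$ in probability for each continuous $\phi$. At $\theta_0$,*
$$
\max_j|\pi_j/b_j^2-1|=O_p\big(\sqrt{k\log n/n}\big),\qquad\sum(\pi_j-b_j^2)^2/b_j^2=O_p(k/n).
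$$

*(iii) The estimator $\tilde\theta$ is efficient, $\nabla\ell_n(\theta_0)=O_p(\sqrt n)$, and $\nabla^2\ell_n=-n(I+o_p(1))$ uniformly on shrinking neighborhoods of $\theta_0$. If $\theta_n\to\theta_0$ in probability, then*
$$
\sum\pi_jS_j(\theta_n)=(I+o_p(1))(\tilde\theta-\theta_n)+o_p(n^{-1/2}).\tag{3}
$$

**Proof.** The number $\sqrt k\,b_j$ is the average of $f_\theta^{1/2}$ over $A_j$, which gives the first claim of (i). Next,
$$
P_j-b_j^2=\int_{A_j}\big(f_\theta^{1/2}-\sqrt k\,b_j\big)^2,
$$
and the expression in parentheses and its $\theta$-gradient are $O(1/k)$. The three displayed bounds follow. Compactness and (M2) give $D_H(f_\theta,\theta_0)\asymp|\theta-\theta_0|^2$. Averaging $f_\theta^{1/2}-f_{\theta_0}^{1/2}$ over bins changes its squared norm by $O(k^{-2}|\theta-\theta_0|^2)$, which completes (i).

Bernstein's inequality bounds $\max|Y_j|$. The multinomial moments give $EY_j^2=1-P_j(\theta_0)$, $EY_j^4=O(1)$, and $\mathrm{Cov}(Y_i^2,Y_j^2)=O(k^{-2}+n^{-1})$ for $i\ne j$. Part (ii) follows from Chebyshev's inequality and (i).

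By (i) and the uniform law of large numbers, $[\ell_n(\theta)-\ell_n(\theta_0)]/n$ and its Hessian converge uniformly to $\int f_{\theta_0}\log(f_\theta/f_{\theta_0})$ and its Hessian. Hence $\tilde\theta$ is consistent and the claim about $\nabla^2\ell_n$ holds. We have $\sum P_jS_j=\nabla|b|^2+O(k^{-2})=O(k^{-2})$. Therefore $\nabla\ell_n(\theta_0)-\sum_iS(X_i)$ has mean $O(k+n/k^2)$ and variance $O(n/k^2)$, and is $o_p(\sqrt n)$. Efficiency of $\tilde\theta$ follows by Taylor expansion. So does (3), since $\sum\pi_jS_j=\nabla\ell_n/n+O_p(k/n)$. $\Box$

**Remark 1.** The estimators $\hat\theta_1$ and $\hat\theta_2$ do not depend on $\gamma$, and both are efficient. Indeed, they maximize $\sum b_j\sqrt{\pi_j}$ with $\pi_j$ proportional to $a_j$ and to $[\Gamma(a_j+\frac12)/\Gamma(a_j)]^2=a_j+O(1)$, respectively. Comparison with $\theta_0$ shows that $|b-\sqrt\pi|^2=O_p(k/n+k^{-2})$ at the maximizer, which is therefore consistent. Insert $2b_j\sqrt{\pi_j}=\pi_j+b_j^2-(b_j-\sqrt{\pi_j})^2$ into the estimating equation $\sum S_jb_j\sqrt{\pi_j}=0$. This gives $\sum\pi_jS_j=o_p(n^{-1/2})$, and (3) applies.

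**Lemma 2.** *Let $a_1,\dots,a_k$ be any positive numbers with sum $m$, let $\bar\pi=a/m$, and let $W\sim\mathrm{Dir}(2a_1,\dots,2a_k)$. For an absolute constant $K$ and all $t>0$,*
$$
\Pr\{|\sqrt W-\sqrt{\bar\pi}|^2>t\}\le K^ke^{-mt}.
$$

**Proof.** The function $\Lambda(x)=(4x/e)^x\Gamma(x)/\Gamma(2x)$ tends to $2$ at zero and to $\sqrt2$ at infinity, so it is bounded above and away from zero. The Dirichlet integral gives
$$
E\prod(\bar\pi_j/W_j)^{a_j}=\Lambda(m)^{-1}\prod\Lambda(a_j)\le K^k.
$$
Now use $\sum\bar\pi_j\log(\bar\pi_j/W_j)\ge|\sqrt W-\sqrt{\bar\pi}|^2$ and Markov's inequality. $\Box$

Apply Lemma 2, with $a/2$ in place of $a$, to $(G_1,\dots,G_k)/(1-G_0)$, and note that $G_0$ has posterior mean at most $\gamma/n$. With Lemma 1 and (P3), this gives $F(\theta_0)\to0$ in probability, which is the contraction hypothesis of Wu and Hooker (2013). When $F(\theta_0)<1/2$, the balls around $f_{\theta_0}$ and $f_{\hat\theta_3}$ must intersect. We recover the known bound
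$$
|\hat\theta_3-\theta_0|\le K\sqrt\epsilon\quad\text{with probability tending to one.}\tag{4}
$$
Since $n\epsilon\to\infty$, this never gives the parametric rate.

## 3 Priors with Mass Outside the Support

We begin with a finite-sample identity. For any positive vector $b$, let $F(b)$ be the probability in (2) and let $\ell(b)=\sum a_j\log b_j^2$. We write $x_+^{\gamma-1}$ for $x^{\gamma-1}1\{x>0\}$.

**Theorem 1.** *Suppose that $\gamma>0$. Let $W\sim\mathrm{Dir}(2a_1,\dots,2a_k)$ and $Z\sim\mathrm{Beta}(m,1)$ be independent. There is a number $C_n>0$, not depending on $b$, such that*
$$
F(b)=C_n\,e^{-\ell(b)}\,E(1-ZT_b)_+^{\gamma-1},\qquad T_b=\rho^2\sum W_j^2/b_j^2.\tag{5}
$$
*In particular, if $\gamma=1$ then $\Pr\{T_b\le1\}\le F(b)e^{\ell(b)}/C_n\le1$.*

**Proof.** The posterior density of $(G_1,\dots,G_k)$ is proportional to $(1-\sum G_j)_+^{\gamma-1}\prod G_j^{a_j-1}$. Substitute $G_j=\rho^2u_j^2/b_j^2$. Up to a factor free of $b$, $F(b)$ becomes
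$$
\prod b_j^{-2a_j}\int_{u>0,\ \sum u_j<1}\Big(1-\rho^2\sum u_j^2/b_j^2\Big)_+^{\gamma-1}\prod u_j^{2a_j-1}\,du .
$$
After normalization, the measure $\prod u_j^{2a_j-1}du$ on this region is the law of $VW$, where $V\sim\mathrm{Beta}(2m,1)$ is independent of $W$. Take $Z=V^2$. $\Box$

The next theorem shows that the expectation in (5) is asymptotically irrelevant. It does not require $\epsilon\to0$.

**Theorem 2.** *Assume (M1), (M2) and (P1)–(P3), with $\gamma>0$.*

*(i) We have $\hat\theta_3=\tilde\theta+o_p(n^{-1/2})$, so $\hat\theta_3$ is efficient.*

*(ii) If $\gamma=1$, there is a constant $K$ such that $|\hat\theta_3-\tilde\theta|\le\exp(-nB_n/K)$ with probability tending to one. This bound is eventually smaller than $\exp(-n^{1/4})$.*

**Proof.** Let $h(t)=E(1-Zt)_+^{\gamma-1}$ for $t\ge0$. If $\gamma\ge1$ then $h\le1$. If $\gamma<1$ then $h\le m/\gamma$, because the density of $Z$ is at most $m$. Moreover, $\Pr\{Z<1-k/n\}\le e^{-k}$, which is smaller than every power of $n$, and $k/n=o(\epsilon)$. Hence
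$$
h(t)=(1+o(1))(1-t)^{\gamma-1}\quad\text{uniformly for }0\le t\le1-\epsilon/4.\tag{6}
$$

We next control $T_b$. Inequalities involving the data are understood to hold with probability tending to one. For $0<\zeta\le1$, let $\mathcal E_\zeta$ be the event $|\sqrt W-\sqrt{\bar\pi}|^2\le\zeta B$, where $\bar\pi=a/m$. By Lemma 2,
$$
\Pr(\mathcal E_\zeta^c)\le K^ke^{-n\zeta B}.\tag{7}
$$
Since $(\sqrt{W_j}+\sqrt{\bar\pi_j})^2\le8\bar\pi_j+2(\sqrt{W_j}-\sqrt{\bar\pi_j})^2$, on $\mathcal E_\zeta$ we have
$$
\sum(W_j-\bar\pi_j)^2/\bar\pi_j\le8\zeta B+Kk\zeta^2B^2\le K\zeta\epsilon .
$$

Put $b^0=b(\theta_0)$. For $\theta\in\Theta$ and $0\le\lambda\le1$, let
$$
b=(1-\lambda)b^0+\lambda b(\theta),\qquad D=|b(\theta)-b^0|^2 .
$$
Then $b_j^2\asymp1/k$ and $0\le1-|b|^2\le\lambda D+O(k^{-2})$. We also have the identity
$$
\sum W_j^2/b_j^2=1+(1-|b|^2)+\sum(W_j-b_j^2)^2/b_j^2 .
$$
With Lemma 1(ii), these facts show that on $\mathcal E_\zeta$, uniformly in $\theta$ and $\lambda$,
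$$
\rho^2\le T_b\le\rho^2+K\zeta\epsilon+K\lambda D+o_p(\epsilon).\tag{8}
$$
Since $\epsilon/2\le1-\rho^2\le\epsilon$, we can fix $\zeta$ so small that $T_b\le1-\epsilon/4$ on $\mathcal E_\zeta$ whenever $\lambda D\le\zeta\epsilon$. As $nB/k\to\infty$, (6), (7) and the bound on $h$ give $Eh(T_b)\asymp\epsilon^{\gamma-1}$ for all such $b$.

Now take $\theta=\hat\theta_3$ and $\lambda=\min(1,\zeta\epsilon/D)$. The sum in (2) is linear in $b$, so the event defining $F(b)$ is contained in the union of the events defining $F(b^0)$ and $F(b(\theta))$. Therefore
$$
F(b)\le F(b^0)+F(b(\theta))\le2F(b^0),
$$
and (5) gives $\ell(b)-\ell(b^0)\ge-K$.

In the other direction, $\ell(b)-\ell(b^0)\le2\lambda m\sum\bar\pi_jR_j$, where
$$
R_j=b_j(\theta)/b_j^0-1=\tfrac12(\theta-\theta_0)^TS_j(\theta_0)+O(D).
$$
By Lemma 1,
$$
\sum(b_j^0)^2R_j=-\frac D2+\frac{|b(\theta)|^2-|b^0|^2}2=-\frac D2+O(k^{-2}\sqrt D)
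$$
and
$$
\sum[\bar\pi_j-(b_j^0)^2]R_j=O_p(n^{-1/2})\sqrt D+o_p(1)D.
$$
If $D>0$, it follows that
$$
n\min(D,\zeta\epsilon)\left[1-o_p(1)-O_p(1)(nD)^{-1/2}\right]\le K.
$$
Because $n\epsilon\to\infty$, we conclude that $nD=O_p(1)$. Thus $\hat\theta_3$ is root-$n$ consistent.

Finally, take $\lambda=1$ and let $\zeta\to0$ slowly enough that $n\zeta B/k\to\infty$. At both $\hat\theta_3$ and $\tilde\theta$, (6)–(8) give $Eh(T_b)=(1+o_p(1))(1-\rho^2)^{\gamma-1}$. Since $F(\hat\theta_3)\le F(\tilde\theta)$, (5) and Lemma 1(iii) yield
$$
n|\hat\theta_3-\tilde\theta|^2/K\le\ell_n(\tilde\theta)-\ell_n(\hat\theta_3)=o_p(1),
$$
which proves (i). If $\gamma=1$, keep $\zeta$ fixed. By the last statement of Theorem 1, the log likelihood difference is then at most $-\log\Pr(\mathcal E_\zeta)$, and (7) proves (ii). $\Box$

## 4 Priors Confined to the Support

We now take $\gamma=0$, as in Castillo and Rousseau (2015) and Wu and Hooker (2018). For the exact form of the error we need one more assumption.

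- **(M3)** $f_{\theta_0}$ attains its minimum over $[0,1]$ at a single point $x_*$.

Let $S_*=S(x_*)$ and $\bar S=\int_0^1S(x)\,dx$. This integral is not weighted by $f_{\theta_0}$, so it need not vanish. Define
$$
c_*=4\sqrt{f_*/3},\qquad
\nu(c)=\begin{cases}0,&0<c<c_*,\\[2pt] \tfrac12\big(1+\sqrt{1-4f_*/c^2}\,\big),&c>c_*.\end{cases}
$$
The function $\nu$ jumps from $0$ to $3/4$ at $c_*$ and then increases to one.

**Theorem 3.** *Assume (M1), (M2) and (P1)–(P3), with $\gamma=0$ and $\epsilon\to0$. In parts (ii)–(iv) assume also (M3).*

*(i) We have $\hat\theta_3=\tilde\theta+O_p(B_n)+o_p(n^{-1/2})$.*

*(ii) If $\sqrt n\,\epsilon\to\infty$, then $\sqrt nB_n\to\infty$ and $(\hat\theta_3-\theta_0)/B_n\to I^{-1}S_*$ in probability.*

*(iii) If $\sqrt n\,\epsilon\to c\in(0,\infty)$ and $c\ne c_*$, then $\sqrt n(\hat\theta_3-\theta_0)$ converges in distribution to*
$$
N\Big(c\,I^{-1}\big[\nu(c)S_*+(1-\nu(c))\bar S\big],\ I^{-1}\Big).
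$$

*(iv) If the segment joining $S_*$ to $\bar S$ does not contain $0$, then $\hat\theta_3$ is efficient if and only if $\sqrt n\,\epsilon\to0$.*

**Proof.** There are events, of probability as close to one as we wish for large $n$, on which the $O_p$ and $o_p$ bounds that we use from Section 2 hold as $O$ and $o$ bounds. We argue along an arbitrary sequence of samples from such events. Write $\theta=\hat\theta_3$, which is interior to $\Theta$ for large $n$ by (4).

*Step 1: the posterior on the boundary of the ball.* At $\theta$, put
$$
u=b/|b|,\qquad w_j=u_j^2,\qquad\tilde\rho=\rho/|b|,\qquad\delta^2=\tilde\rho^{-2}-1=\epsilon(1+o(1)).
$$
For $r\in\mathbb R^k$ write $\langle r\rangle=\sum w_jr_j$ and $\|r\|^2=\langle r^2\rangle$. Products and functions of vectors are taken coordinatewise. Let
$$
M=2m-k,\qquad\pi_j=(2a_j-1)/M,\qquad e_j=\pi_j/w_j-1,\qquad\chi=\|e\| .
$$
Then $\langle e\rangle=0$, and Lemma 1 and (4) give
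$$
\chi^2\le K\big(k/n+|\theta-\theta_0|^2\big)=O(\delta^2),\qquad\max|e_j|\le K\big(\sqrt{k\log n/n}+|\theta-\theta_0|\big)\to0.\tag{9}
$$

Fix $z\in\mathbb R^p\setminus\{0\}$ and let $s_j=z^T\nabla\log w_j=z^TS_j(\theta)+O(k^{-2})$. The $s_j$ are bounded, $\langle s\rangle=0$, and $\|s\|^2\to z^TIz$. By (3),
$$
-\langle es\rangle=z^T(I+o(1))(\theta-\tilde\theta)+o(n^{-1/2}).\tag{10}
$$

The vector $y=\sqrt G$ has posterior density proportional to $\prod y_j^{2a_j-1}$ on the positive part of the unit sphere. Extended by zero, this density is continuous, since all $a_j\ge1$. By (2), $F(\theta)$ is the probability of the cap $\{u^Ty<\tilde\rho\}$. The substitution $y_j=\tilde\rho u_j(1+r_j)$ identifies the boundary of this cap with the sphere
$$
\mathcal S=\{r:\langle r\rangle=0,\ \|r\|=\delta\}.
$$
Conditionally on $u^Ty=\tilde\rho$, the law $Q$ of $r$ has density proportional to $e^{-MJ(r)}$ with respect to the uniform measure on $\mathcal S$. Here
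$$
J(r)=\langle(1+e)\psi(r)\rangle-\langle er\rangle,\qquad\psi(r)=r-\log(1+r),
$$
and $J=\infty$ if some $r_j\le-1$.

Let $j_*$ minimize $u_j$, and put $u_*=u_{j_*}$ and $\xi=\delta/u_*$. Since $ku_*^2\to f_*$,
$$
\delta^2/(1+\xi)=B(1+o(1)),\qquad\delta^2/k=o(B).
$$
Define the spike $r^*\in\mathcal S$ by
$$
r^*_{j_*}=\xi\sqrt{1-u_*^2},\qquad r_j^*=-\delta u_*/\sqrt{1-u_*^2}\quad(j\ne j_*).
$$
Since $J(r^*)<\infty$, the density of $u^Ty$ at $\tilde\rho$ is positive. The derivative of $F$ in the direction $z$ is this density multiplied by
$$
E_Q\big[\partial_z\tilde\rho-(\partial_zu)^Ty\big]=\partial_z\tilde\rho-\tfrac12\tilde\rho\,E_Q\langle sr\rangle .
$$
The derivative vanishes at $\theta$, and $\partial_z\tilde\rho=O(k^{-2})$. Hence
$$
E_Q\langle sr\rangle=O(k^{-2})=o(n^{-1/2}).\tag{11}
$$

*Step 2: proof of (i).* For scalar $r>-1$, write $\psi(r)=r^2\kappa(r)$, where $\kappa(r)=\int_0^1t(1+tr)^{-1}dt$. The function $\kappa$ is decreasing and convex, and
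$$
\frac1{2(1+\xi)}\le\kappa(\xi)\le\frac1{1+\xi},\qquad-\kappa'(\xi)\ge\frac1{3(1+\xi)^2}.\tag{12}
$$
In particular,
$$
\langle\psi(r^*)\rangle\le\delta^2\kappa(\xi)+O(\delta^2/k)=\delta^2\kappa(\xi)+o(B).\tag{13}
$$
Since $|r|\le K(\psi^{1/2}+\psi)$, (9) gives, wherever $J$ is finite,
$$
|J(r)-\langle\psi(r)\rangle|\le K\chi\langle\psi(r)\rangle^{1/2}+o(1)\langle\psi(r)\rangle.\tag{14}
$$

Put $\eta=k\log n/n$, and define
$$
\mathcal N=\{r\in\mathcal S:J(r)\le\min_{\mathcal S}J+\eta\},\qquad H(r)=\Big\langle\frac{s\,r(r-e)}{1+r}\Big\rangle .
$$
Let $\mathcal N^+$ consist of the vectors $r'$ with all coordinates at least $-3/4$ such that, for some $r\in\mathcal N$,
$$
\|r'-r\|\le2|\langle sr\rangle|/\|s\|+n^{-1/2}.
$$
By Lemma 3 (in the appendix), every $r\in\mathcal N$ satisfies
$$
\min r_j\ge-\tfrac12,\qquad\langle\psi(r)\rangle\le K(B+\chi^2+\eta).\tag{15}
$$
Lemma 4 (in the appendix) deduces from (11) that
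$$
\inf_{\mathcal N^+}H-o(n^{-1/2})\le-\langle es\rangle\le\sup_{\mathcal N^+}H+o(n^{-1/2}).\tag{16}
$$

Let $q(r)=r/\sqrt{1+r}$. On $[-3/4,\infty)$ this function is Lipschitz and $q^2\asymp\psi$. For $r'\in\mathcal N^+$,
$$
|H(r')-\langle s\,q(r')^2\rangle|\le K\chi\|q(r')\|.\tag{17}
$$
On $\mathcal N$ we have $|\langle sr\rangle|\le K\langle\psi(r)\rangle^{1/2}$. Hence $\|q(r')\|^2$ and $|H(r')|$ are at most $K(B+\chi^2+\eta)$ on $\mathcal N^+$. Combine this with (9), (10) and (16), letting $z$ run through a basis. Since $\eta=o(n^{-1/2})$,
$$
|\theta-\tilde\theta|\le K\big(B+|\theta-\theta_0|^2\big)+o(n^{-1/2}).
$$
Now $|\theta-\theta_0|^2\le2|\theta-\tilde\theta|^2+O(1/n)$ and $\theta-\tilde\theta\to0$, so the quadratic term can be absorbed on the left. This proves (i).

*Step 3: a reduction.* From now on suppose that $\sqrt n\,\epsilon\to c\in(0,\infty]$. Then $\sqrt nB$ is bounded away from zero, and it tends to infinity if $c=\infty$. By (i) and (9),
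$$
|\theta-\theta_0|=O(B),\qquad\chi^2+\eta=o(B).
$$
We will show that, uniformly over $r\in\mathcal N$,
$$
\langle sr\rangle=o(\sqrt B),\qquad\langle s\,q(r)^2\rangle=B\,z^T[\nu S_*+(1-\nu)\bar S]+o(B).\tag{18}
$$
Here $\nu=1$ if $c=\infty$, and $\nu=\nu(c)$ if $c$ is finite and different from $c_*$. If $c=c_*$, then $\nu\in\{0,3/4\}$ may depend on $r$.

Suppose that (18) holds. Each $r'\in\mathcal N^+$ is then within $o(\sqrt B)$ of some $r\in\mathcal N$, so (15) and (17) give $H(r')=\langle s\,q(r)^2\rangle+o(B)$. For $c\neq c_*$, (10) and (16) yield
$$
I(\theta-\tilde\theta)=B[\nu S_*+(1-\nu)\bar S]+o(B).
$$
This gives (ii). It also gives (iii), since $k\epsilon\to0$ and $\sqrt nB\to c$ when $c$ is finite.

Under the hypothesis of (iv), choose $z$ with $z^TS_*>0$ and $z^T\bar S>0$. For every $c\in(0,\infty]$, including $c_*$, the same argument gives
$$
z^TI(\theta-\tilde\theta)\ge B\big[\min(z^TS_*,z^T\bar S)-o(1)\big].
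$$
Since $\tilde\theta$ is efficient, $\hat\theta_3$ is not. If $\sqrt n\,\epsilon$ does not tend to zero, this applies along a subsequence. Together with (i), this proves (iv).

It remains to prove (18). Take any sequence $r\in\mathcal N$ and put $v_j=u_jr_j/\delta$. Then $|v|=1$ and $r_j=\xi v_ju_*/u_j$, so $|r_j|\le\xi$. Passing to subsequences, we may suppose that $\xi$ either stays away from zero or tends to zero.

*Step 4: $\xi$ stays away from zero.* In this case $\epsilon\ge1/(Kk)$, so $c=\infty$. By (13)–(15),
$$
\delta^2\sum v_j^2\kappa(r_j)=\langle\psi(r)\rangle\le\delta^2\kappa(\xi)+o(B).\tag{19}
$$
Convexity gives $\kappa(r_j)-\kappa(\xi)\ge-\kappa'(\xi)(\xi-r_j)$. With (12), it follows that $\sum v_j^2(1-r_j/\xi)\to0$. Hence there is an index $j$ with $r_j/\xi\to1$. For this index $v_j\to1$ and $u_j/u_*\to1$. By (M3), $j/k\to x_*$, and so $s_j\to z^TS_*$.

This coordinate contributes at least $(1-o(1))\delta^2\kappa(\xi)$ to (19). Therefore $\sum_{i\ne j}w_i\psi(r_i)=o(B)$, and
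$$
\langle s\,q(r)^2\rangle=\frac{s_j\delta^2v_j^2}{1+r_j}+o(B)=B\,z^TS_*+o(B).
$$
Also $|\langle sr\rangle|\le Ku_j\delta+o(\sqrt B)=o(\sqrt B)$. This is (18).

*Step 5: $\xi\to0$.* Now $B\sim\delta^2$ and $\xi\asymp\delta\sqrt k$. By (9), $\max|e_j|=o(\xi)$. By (P2),
$$
\eta/(\delta^2\xi)\le K\sqrt k\,n^{-1/4}\log n\to0 .
$$
Expanding $\psi$ to third order gives, uniformly on $\mathcal S$,
$$
J=\tfrac12\delta^2-\delta^2\xi\,[U(v)+o(1)],\qquad U(v)=\frac13\sum\frac{u_*}{u_j}v_j^3+d^Tv,\qquad d_j=\frac{u_je_j}{\delta\xi}.
$$
Thus $v$ maximizes $U$, up to $o(1)$, among unit vectors orthogonal to $u$.

Let $\beta=\sqrt{f_*}/c$. If $c=\infty$, then $\beta=0$ and $|d|^2\le K(k/n+\epsilon^2)/(k\epsilon^2)\to0$. If $c<\infty$, then $|\theta-\theta_0|=O(n^{-1/2})$. Lemma 1 then shows that the vector $(u_je_j)$ is within $o(\sqrt{k/n})$ of $Y/\sqrt n$, so that $|d-\beta Y/\sqrt k|\to0$. In both cases,
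$$
|d|\to\beta,\qquad\max|d_j|\to0,\qquad\sum s_jd_j^2\to\beta^2z^T\bar S,\qquad\sum s_ju_jd_j\to0.\tag{20}
$$
The last limit holds because the sum equals $\langle es\rangle/(\delta\xi)$, and $\langle es\rangle=O(\delta^2)$ by (10).

Choose $\zeta_n\to0$ with $\max|d_j|/\zeta_n\to0$. Write $v=v'+v''$, where $v'$ retains the coordinates with $|v_j|>\zeta_n$. Along a subsequence, $|v'|^2\to\nu\in[0,1]$. Since $\sum|v'_j|\le1/\zeta_n$ and $\sum|v_j''|^3\le\zeta_n$,
$$
U(v)=\frac13\sum\frac{u_*}{u_j}(v'_j)^3+d^Tv''+o(1)\le\varphi(\nu)+o(1),\qquad\varphi(t)=\frac{t^{3/2}}3+\beta\sqrt{1-t}.\tag{21}
$$

Let $v^*$ be the unit vector corresponding to $r^*$. It is within $o(1)$ of the $j_*$th coordinate vector, so $U(v^*)\to\varphi(1)$. Both $v^*$ and $d$ are orthogonal to $u$. If $\beta>0$, normalizing $\sqrt t\,v^*+\sqrt{1-t}\,d/|d|$ gives an admissible vector at which $U\to\varphi(t)$, by (20). If $\beta=0$, the maximum of $\varphi$ is $\varphi(1)$. In either case $\nu$ must maximize $\varphi$, and each of the two terms in (21) must approach its bound.

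The derivative $\varphi'(t)$ has the sign of $t(1-t)-\beta^2$. If $\beta\ge1/2$, the maximum is at $0$. Otherwise the only candidates are $0$ and $t_+=(1+\sqrt{1-4\beta^2})/2$, and
$$
\varphi(t_+)-\varphi(0)=\sqrt{t_+}\,\big(1-\tfrac23t_+-\sqrt{1-t_+}\big).
$$
This has the sign of $t_+-3/4$, which is the sign of $\sqrt3/4-\beta$. Hence $\nu$ has the value stated after (18).

If $\nu>0$, the inequality
$$
\sum(u_*/u_j)(v'_j)^3\le|v'|^2\max_j(u_*/u_j)v'_j
$$
shows that some index $j$ has $v'_j\to\sqrt\nu$ and $u_j/u_*\to1$. The rest of $v'$ tends to zero in norm, and $s_j\to z^TS_*$ as before. If $\nu<1$, then $\beta>0$ and $d^Tv''\to\beta\sqrt{1-\nu}$, so $|v''-\sqrt{1-\nu}\,d/\beta|\to0$. Since $v'$ and $v''$ have disjoint supports, (20) gives
$$
\sum s_jv_j^2\to z^T[\nu S_*+(1-\nu)\bar S],\qquad\sum s_ju_jv_j\to0 .
$$
Finally, $\langle s\,q(r)^2\rangle=\delta^2[\sum s_jv_j^2+O(\xi)]$ and $\langle sr\rangle=\delta\sum s_ju_jv_j$. This proves (18). $\Box$

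**Remark 2.** Let $f_\theta(x)\propto e^{\theta x}$ on $[0,1]$, with $\theta_0>0$, so that the mean $\mu_0$ exceeds $1/2$. Then $x_*=0$, $S_*=-\mu_0$ and $\bar S=1/2-\mu_0$, and all four parts of Theorem 3 apply. Take $k\sim n^{1/3}$ and $\epsilon=n^{-a}$ with $0<a<2/3$. With $\gamma=0$, $\hat\theta_3$ is efficient exactly when $a>1/2$. Its error has exact order $n^{-a}$ for $1/3\le a<1/2$ and exact order $n^{-1/6-a/2}$ for $a<1/3$. With any fixed $\gamma>0$ it is efficient over the whole range.

**Remark 3.** The posteriors in Theorems 2 and 3 can be coupled so that, on $[0,1]$, their draws differ only by the factor $1-G_0$, where $G_0$ has mean at most $\gamma/n$. They also give the same $\hat\theta_1$ and $\hat\theta_2$. Thus posterior contraction and the efficiency of the other two one-step estimators do not imply the efficiency of $\hat\theta_3$, or even its root-$n$ consistency.

## 5 Robustness Properties

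Remark 2 of Wu and Hooker (2013) suggests that, when the data come from a density $g_0$ outside the model, the one-step estimators converge to the minimizer of $D_H(g_0,\theta)$. This does not hold for $\hat\theta_3$ with a shrinking radius. It has the limit that Berk (1966) found for an ordinary parametric posterior.

**Theorem 4.** *Assume (M1) and (P1)–(P3), with $\epsilon\to0$. Let the data be i.i.d. from a density $g_0$ on $[0,1]$ that is bounded away from zero and infinity. If $\int g_0\log f_\theta$ has a unique maximizer $\theta_{KL}$ in $\Theta$, then $\hat\theta_3\to\theta_{KL}$ in probability.*

**Proof.** With probability tending to one, $1\le a_j\le Knb_j(\theta)^2$ for all $j$ and $\theta$. Let $\mathscr D$ be the law $\mathrm{Dir}(\gamma,1,\dots,1)$. Up to a factor free of $\theta$, $1-F(\theta)$ equals
$$
\prod(kb_j^2)^{a_j-1}\int_{\sum b_j\sqrt{G_j}\ge\rho}\ \prod(G_j/b_j^2)^{a_j-1}\,d\mathscr D(G).
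$$
We show that the integral is $e^{o(n)}$, uniformly in $\theta$.

On the region of integration, $\sum(\sqrt{G_j}-b_j)^2\le\epsilon$. The logarithm of the integrand is therefore at most
$$
2\sum(a_j-1)(\sqrt{G_j}-b_j)/b_j\le Kn\sqrt\epsilon=o(n).
$$
The region also contains the set where $G_j\ge\rho^2b_j^2/|b|^4$ for all $1\le j\le k$. On this set the integrand is at least $(\rho^2/|b|^4)^{m-k}=e^{-o(n)}$. The set is a scaled copy of the simplex, and its $\mathscr D$-measure is
$$
(1-\rho^2/|b|^2)^{k+\gamma-1}\ge e^{-Kk\log n}=e^{-o(n)}.
$$

Hence, apart from a term free of $\theta$, $n^{-1}\log(1-F(\theta))$ equals $n^{-1}\sum(a_j-1)\log(kb_j^2)+o_p(1)$. This converges uniformly in probability to $\int g_0\log f_\theta$, and the result follows. $\Box$

**Remark 4.** In the family of Remark 2, take $g_0=(1-t)f_{\theta_0}+th$, where $t>0$ is small and fixed and $h$ is a smooth density supported near $0$. As the support of $h$ shrinks, $\int\sqrt{g_0f_\theta}\to\sqrt{1-t}\int\sqrt{f_{\theta_0}f_\theta}$ uniformly in $\theta$. The Hellinger projection therefore tends to $\theta_0$. The mean of $f_{\theta_{KL}}$ tends to $(1-t)\mu_0$, so $\hat\theta_3$ retains the full bias of maximum likelihood.

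## 6 Discussion

For the histograms considered here, consistency of the minimum probability estimator can be improved to efficiency in two ways. One can keep $\epsilon_n=o(n^{-1/2})$, or one can give the prior some mass outside the support of the model. Theorem 3 shows that, in non-degenerate families and with shrinking radii, the first condition is necessary when the second fails. Neither choice gives the robustness of the Hellinger projection when the radius shrinks.

We have not determined the limit distribution at the single value $c=c_*$, although Theorem 3(iv) covers that value. Our results also leave out random bin widths, densities that approach zero, and Dirichlet mixtures of normals. Each of these gives a posterior draw other ways to leave a Hellinger ball. The two priors studied here suggest that efficiency will again depend on how the most probable of these ways varies with $\theta$.

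## Appendix

We use the notation and standing conditions of the proof of Theorem 3, up to the definition of $\mathcal N^+$. The gradient of $J$ for the norm $\|\cdot\|$ is $\nabla J=(r-e)/(1+r)$. Hence
$$
\|\nabla J(r)\|\le4(\delta+\chi)\le K\delta\qquad\text{if }\|r\|\le\delta\text{ and }\min r_j\ge-3/4.\tag{22}
$$

**Lemma 3.** *For large $n$, every $r\in\mathcal N$ satisfies (15), and $Q(\mathcal N^c)\le1/n$.*

**Proof.** Suppose that $r\in\mathcal S$ has $J(r)<\infty$ and has some coordinates below $-1/2$. Let $\bar w$ be the total weight of these coordinates, so that $1/(Kk)\le\bar w\le4\delta^2$. Reverse their signs to obtain $r'$. For $1/2<t<1$ we have $\psi(-t)-\psi(t)\ge2t^3/3\ge1/12$. Since $\max|e_j|\to0$, it follows that $J(r')\le J(r)-\bar w/13$.

We have $\|r'\|=\delta$, and $\bar r=\langle r'\rangle$ satisfies $0<\bar r\le2\bar w\le8\delta^2$. The vector
$$
r''=(r'-\bar r)(1-\bar r^2/\delta^2)^{-1/2}
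$$
lies in $\mathcal S$, has all coordinates at least $-3/4$, and satisfies $\|r''-r'\|\le2\bar r$. By (22), and because $\eta=o(1/k)$,
$$
J(r'')\le J(r)-\bar w/13+K\delta\bar w<J(r)-\eta .
$$
Thus $r\notin\mathcal N$, which proves the first part of (15).

By (13) and (14), $\min J\le J(r^*)\le K(B+\chi^2)$. Applying (14) to $r\in\mathcal N$ now gives the second part.

Finally, consider the cap of $\|\cdot\|$-radius $\delta/n$ in $\mathcal S$ around a minimizer of $J$. Its points have all coordinates at least $-1/2-K\sqrt k\,\delta/n\ge-3/4$. By (22), $J\le\min J+1/M$ on the cap. The sphere can be covered by $(3n)^k$ such caps, so the cap has relative area at least $(3n)^{-k}$. Since $M\ge3n/2$,
$$
Q(\mathcal N^c)\le(3n)^k\exp(1-M\eta)\le3^{k+1}n^{-k/2}\le1/n.\qquad\Box
$$

**Lemma 4.** *The inequalities (16) hold.*

**Proof.** Both $H$ and $\langle es\rangle$ are linear in $s$, and $\mathcal N^+$ is unchanged when $s$ is multiplied by a nonzero number. We may therefore take $\|s\|=1$ and prove only the first inequality. If it fails, there is a constant $\tau\in(0,1)$ such that, along a subsequence,
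$$
\langle es\rangle+H\ge\Delta:=\tau n^{-1/2}\quad\text{on }\mathcal N^+.\tag{23}
$$
We show that this contradicts (11).

Write the points of $\mathcal S$ as
$$
r(t,\omega)=ts+\sqrt{\delta^2-t^2}\,\omega,
$$
where $t=\langle sr\rangle$, $\|\omega\|=1$ and $\langle\omega\rangle=\langle s\omega\rangle=0$. Under $Q$, the pair $(t,\omega)$ has density
$$
\mu(t,\omega)\propto(\delta^2-t^2)^{(k-4)/2}\exp\{-MJ(r(t,\omega))\}.
$$
At any $r$ with all coordinates above $-1$,
$$
-\langle s\nabla J(r)\rangle=\langle es\rangle+H(r)-\langle sr\rangle.\tag{24}
$$

Let $L=\zeta\Delta$, where the constant $\zeta\le1/3$ is chosen below. Note that $L=o(\delta)$. Let $\mathcal G$ consist of the pairs $(t,\omega)$ for which one of the following holds:

- $r(t,\omega)$ or $r(-t,\omega)$ belongs to $\mathcal N$;
- $|t|\le L$, and $r(t_0,\omega)\in\mathcal N$ for some $|t_0|\le L$.

This set is symmetric in $t$, and $Q(\mathcal G)\ge1-1/n$ by Lemma 3. For each $\omega$, its section either contains $[-L,L]$ or is disjoint from that interval.

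If $(t,\omega)\in\mathcal G$, the straight segment from $r(-t,\omega)$ to $r(t,\omega)$ lies in $\mathcal N^+$. Indeed, its points are within $2|t|$ of the relevant $r\in\mathcal N$ in the first case, and within $3L\le n^{-1/2}$ of it in the second. In both cases they have the form $(1+o(1))r+O(\delta)s$, so their coordinates are at least $-3/4$.

Integrate (24) along this segment. The term $\langle sr\rangle$ integrates to zero, and (23) gives
$$
\mu(t,\omega)\ge e^{2M\Delta t}\mu(-t,\omega)\qquad\text{for }(t,\omega)\in\mathcal G,\ t>0.\tag{25}
$$

Next consider a section containing $[-L,L]$. For $0\le t\le L$, (22)–(24) and $k/\delta^2=o(M)$ give
$$
\partial_t\log\mu=-M\langle s\nabla J\rangle+\frac{Mt\,\langle\omega\nabla J\rangle}{\sqrt{\delta^2-t^2}}-\frac{(k-4)t}{\delta^2-t^2}\ge M(\Delta-Kt).
$$
Choose $\zeta\le1/K$, so that $\mu(\cdot,\omega)$ is nondecreasing on $[0,L]$.

By (25), at least half of the mass of each section lies in $t\ge0$. By the monotonicity just shown, at least half of that mass lies in $t\ge L/2$. The latter statement is trivial for sections disjoint from $[-L,L]$. Using (25) again,
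$$
E_Q[t;\mathcal G]\ge E_Q\big[t(1-e^{-2M\Delta t});\ \mathcal G,\ t>0\big]\ge\frac L8\,(1-e^{-M\Delta L})\,Q(\mathcal G).
$$
Since $M\Delta L\ge\zeta\tau^2$, the right side is at least a positive constant times $n^{-1/2}$. The complement of $\mathcal G$ contributes at most $\delta/n$ in absolute value to $E_Qt$. This contradicts (11). $\Box$
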